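# Which Equivariant Flows Come from Invariant Potentials?

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant manifold flows are built by integrating the gradient of a time-dependent invariant potential. We determine which maps arise in this way, for every compact isometry group of a closed real-analytic Riemannian manifold. An isotopy consists of such maps exactly when its velocity lies in a finitely generated module of brackets and satisfies finitely many linear conditions on its 3-jets. These extra conditions can be nontrivial. On $SU(n)$ with conjugation symmetry, potentials produce every equivariant flow exactly. On a lattice with at least two independent cycles, they produce every gauge-equivariant flow up to gauge for $SU(2)$, but not for $SU(n)$ with $n\ge3$, where they conserve a phase of the Jacobian.

## 1 Introduction

A convenient way to build symmetry into a continuous normalizing flow is to learn an invariant function and follow its gradient. Katsman et al. [11] developed this construction on Riemannian manifolds, with conjugation on $SU(n)$ and lattice gauge theory as their main motivation. They remark that it is unclear whether all equivariant flows arise from it, and they study the densities it reaches instead. But a density does not determine the map that produces it. We ask which equivariant *maps* come from invariant potentials.

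Without symmetry, the recent answer is all maps isotopic to the identity [2]. Symmetry changes the problem in three ways:

1. Invariant gradients are orthogonal to the orbits, and their brackets need not span the tangent space.
2. On some orbits all invariant gradients vanish, so arguments based on ellipticity or on inverting a frame break down.
3. As we shall see, the Lie algebra generated by invariant gradients need not be closed under multiplication by invariant functions.

Our contributions are as follows:

- We characterize the isotopies realized by invariant potentials. The realization is exact, by a single smooth time-dependent potential.
- We prove that on every compact simply connected Lie group, class functions generate all conjugation-equivariant flows.
- We decide, for every finite connected lattice and every compact simple simply connected gauge group, whether potentials generate all equivariant flows up to gauge.

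## 2 Related Work

**Gradient Flows without Symmetry.** Kazandjian, Mohsen and Pozzoli [12] proved that gradients generate the Lie algebra of all vector fields on a compact manifold. Abdelgalil and Georgiou [1] did so independently with an explicit bracket identity, which is our starting point (equation (1) below). They then used the Nash–Moser theorem to factor every diffeomorphism isotopic to the identity into optimal transport maps, and hence to realize it by a time-dependent potential [2]. For the trivial group and an analytic metric, our theorems recover the generation and realization statements. The exact controllability theorem of Agrachev and Caponigro [3] requires a bracket-generating family closed under multiplication by functions. Both hypotheses can fail here.

**Equivariant Flows.** Invariant potentials were used on Euclidean space in [13] and for lattice gauge fields in [15, 7]. Boyda et al. [8] use a different, spectral construction. Universality of equivariant ODE models has been studied after augmenting the state space [6], and for steering finitely many points [4]. Agricola and Goodman [5] describe the module of algebraic conjugation-equivariant vector fields and compute brackets of its generators. These works do not identify the maps obtainable from gradients alone.

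## 3 Background

Throughout, $M$ is a closed connected real-analytic Riemannian manifold, and $G$ is a compact Lie group acting by isometries. All examples in [11] are of this kind.

### 3.1 Potential Flows

Let $A=C^\infty(M)^G$. We use four spaces of vector fields, all with the $C^\infty$ topology:

- $\mathfrak X$, the smooth equivariant fields;
- $\mathfrak V$, the ideal of *vertical* fields in $\mathfrak X$, meaning those that annihilate $A$;
- $\mathfrak L$, the real Lie algebra generated by $\{\nabla f:f\in A\}$, with no closure taken;
- $\mathfrak M=A\mathfrak L$, the $A$-module spanned by $\mathfrak L$.

An *equivariant flow* is the time-one map of a smooth time-dependent field in $\mathfrak X$. It is a *potential flow* if the field can be chosen as $\nabla\Phi_t$, with $\Phi$ smooth on $[0,1]\times M$ and $\Phi_t\in A$. Both classes are groups. Two equivariant flows *agree up to gauge* if they induce the same map of $M/G$.

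### 3.2 Slices and Critical Orbits

The stabilizer $H$ of $x\in M$ acts on the normal space $V$ to the orbit. This is the *slice representation*, and the exponential map identifies a neighborhood of the orbit with a neighborhood of the zero section in $G\times_HV$. The representation is *multiplicity-free* if its real irreducible summands are pairwise inequivalent.

An orbit is *critical* if all invariant gradients vanish on it, or equivalently if $V^H=0$. The squared distance to an orbit has nonzero gradient on a punctured neighborhood of it. Critical orbits are therefore isolated, and there are finitely many.

### 3.3 Classical Results

We use the following theorems.

**(B1)** For a representation of a compact group, smooth invariants are smooth functions of finitely many polynomial invariants [20]. Smooth equivariant fields are generated over smooth invariants by polynomial ones [19].

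Embedding $M$ in a representation by Laplace eigenfunctions gives an analytic invariant map $p=(p_1,\dots,p_N)$ with $A=\{F\circ p:F\in C^\infty(\mathbb R^N)\}$. By the chain and Leibniz rules, $\mathfrak M$ is spanned over $A$ by the $\nabla p_i$ and their iterated brackets.

**(B2)** The ring of analytic functions on $M$ is Noetherian [9].

**(B3)** A smooth field is a $C^\infty(M)$-combination of finitely many given analytic fields if and only if, at each point, each of its finite jets is the jet of such a combination [16, Ch. VI]. In particular these combinations form a closed subspace. If all the fields are equivariant, averaging over $G$ makes the coefficients invariant.

**(B4)** A Lie algebra of analytic vector fields partitions a manifold into immersed leaves, whose tangent spaces are its values [18]. A smooth curve contained in a leaf is smooth as a map into the leaf [21].

**(B5)** A continuous linear surjection of Fréchet spaces has a continuous, possibly nonlinear, right inverse [17].

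**(B6)** For the adjoint representation of a compact connected group, gradients of invariant polynomials generate the module of equivariant polynomial fields [14].

## 4 Equivariant Flows from Invariant Potentials

The characterization has two parts:

1. **Membership in $\mathfrak M$ and a 3-jet test $\Leftrightarrow$ membership in $\mathfrak L$ (Theorem 1).**
2. **Velocity in $\mathfrak L$ $\Leftrightarrow$ an isotopy of potential flows (Theorem 2).**

All proofs are in the appendix.

### 4.1 The Lie Algebra of Invariant Gradients

One might expect $\mathfrak L=\mathfrak M$, as in the absence of symmetry. This is false, but the discrepancy is finite-dimensional.

**Theorem 1.**

*(a) The $A$-module $\mathfrak M$ is finitely generated, and $\mathfrak L$ is closed and of finite codimension in it.*

*(b) A field $X\in\mathfrak M$ belongs to $\mathfrak L$ if and only if, at one point of each critical orbit, its 3-jet is the 3-jet of an element of $\mathfrak L$.*

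*(c) If the slice representation at every critical orbit is multiplicity-free, then $\mathfrak L=\mathfrak M$.*

*(d) The order three in (b) cannot be lowered. For a finite group acting on a flat 4-torus, some $X\in\mathfrak M\setminus\mathfrak L$ has zero 2-jet on all critical orbits.*

### 4.2 Exact Realization

**Theorem 2.** *Let $\psi_t$, $0\le t\le1$, be the flow of a smooth time-dependent field $X_t\in\mathfrak X$. Then every $\psi_t$ is a potential flow if and only if $X_t\in\mathfrak L$ for every $t$. The "if" direction holds for every continuous curve $t\mapsto X_t\in\mathfrak L$.*

In particular, all equivariant flows are potential flows if and only if $\mathfrak L=\mathfrak X$. The potential that realizes $\psi_1$ generally follows a different path from $\psi_t$.

## 5 Applications

### 5.1 Isotropy Invariance on $S^2$

For rotations about the $z$-axis, the invariant gradients are the fields $a(z)\nabla z$. These already form a Lie algebra, so potential flows preserve each meridian. No nontrivial rotation about the axis is a potential flow. This example shows why the weaker notion of agreement up to gauge is useful.

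### 5.2 Conjugation Invariance on $SU(n)$

For the main model of [11], nothing is lost by using potentials.

**Theorem 3.** *Let a compact simply connected Lie group, with a bi-invariant metric, act on itself by conjugation. Then $\mathfrak L=\mathfrak X$. Hence every equivariant flow is the time-one map of the gradient of a smooth time-dependent class function.*

### 5.3 Lattice Gauge Theory

Take a finite connected oriented graph with edge set $\mathsf E$, vertex set $\mathsf S$, and $k=|\mathsf E|-|\mathsf S|+1$ independent cycles. Let $K$ be a compact simple simply connected Lie group with a bi-invariant metric. Give $M=K^{\mathsf E}$ the product metric, and let $G=K^{\mathsf S}$ act by $U_e\mapsto g_{s(e)}U_eg_{t(e)}^{-1}$.

**Theorem 4.** *Every equivariant flow agrees up to gauge with a potential flow if and only if $k\le1$ or $K\cong SU(2)$. In all other cases, some equivariant flow is not even a $C^1$ limit of equivariant flows that agree up to gauge with potential flows.*

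For $SU(n)$ with $n\ge3$, the obstruction is explicit. At a configuration of diagonal links, the derivative of an equivariant map acts on the $(a,b)$ matrix entries of the tangent vectors by a complex matrix $J_{ab}$. Every potential flow satisfies

$$\det J_{12}\,\det J_{23}\,\det J_{31}>0 .$$

So does every equivariant flow that preserves each orbit. For a general equivariant flow, this product can have any phase.

## 6 Conclusion

Invariant potentials realize exactly the isotopies with velocity in $\mathfrak L$, and $\mathfrak L$ differs from the module of brackets only through finitely many cubic terms. The potential construction is complete for a single $SU(n)$ variable. For lattices with several cycles, its completeness up to gauge separates $SU(2)$ from $SU(3)$.

**Further considerations.** We use analyticity of the metric, and we do not bound the number of static potentials needed. We do not claim that the phase above is the only obstruction on lattices. The obstruction concerns maps and their derivatives, so it does not rule out fitting any given density.

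# Appendix

## A Proof of Theorems

Let $\mathcal C$ be the union of the critical orbits, and let $I\subset A$ be the ideal of functions vanishing on $\mathcal C$. Fix $q\in A$ that equals $\frac12\operatorname{dist}(\cdot,\mathcal C)^2$ near $\mathcal C$ and is positive off $\mathcal C$. Put $E=\nabla q$. Near $\mathcal C$, the Gauss lemma shows that $E$ generates the dilations $v\mapsto tv$ of the normal bundle and that $|E|^2=2q$.

Let $\hat A$ be the space of smooth functions on $\mathbb R^N$ whose derivatives of every order are bounded, with $C^r$ norms $\|\cdot\|_r$. Each $Y\in\mathfrak X$ has a compactly supported lift $\hat Y$ on $\mathbb R^N$ satisfying $Y(F\circ p)=(\hat YF)\circ p$, because $Yp_i\in A$.

### A.1 Proof of Theorem 1

Call $X\in\mathfrak X$ *scalable* if, for all $F\in\hat A$,

$$(F\circ p)X=\sum_\ell \operatorname{ad}_{\nabla u_{\ell1}}\cdots\operatorname{ad}_{\nabla u_{\ell j_\ell}}\nabla\big((D_\ell F)\circ p\big).$$

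Here the sum is finite, the $u_{\ell i}\in A$ are fixed, and the $D_\ell$ are fixed differential operators with coefficients in $\hat A$. Scalable fields form an $A$-module contained in $\mathfrak L$.

**Lemma 1.** *The module $\mathfrak M$ is generated by finitely many analytic fields. For some $\kappa\ge1$, the module $\mathfrak M_0=I^\kappa\mathfrak M$ consists of scalable fields. It is finitely generated, closed, of finite codimension in $\mathfrak M$, and stable under brackets with $\mathfrak L$. It contains every element of $\mathfrak M$ that vanishes near $\mathcal C$.*

*Proof.* By (B2) and averaging, finitely many iterated brackets of the $\nabla p_i$ generate all the others over $A$. This proves the first claim.

Let $I'$ be the ideal generated by the functions $|\nabla(p_i+p_j)|^2$. By polarization and the chain rule, it contains $\langle\nabla f,\nabla f'\rangle$ for all $f,f'\in A$. The sum of its generators is positive off $\mathcal C$, so it contains all invariant functions that vanish near $\mathcal C$. If $a\in I$, then near $\mathcal C$ we have $a=\langle\nabla q,\nabla b\rangle$ with $b(v)=\int_0^1a(tv)\,dt/t$. Hence $I=I'$. It follows that $Y(A)\subset I$ and $Y(I^\kappa)\subset I^\kappa$ for $Y\in\mathfrak L$ and every $\kappa$.

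The identity of Abdelgalil and Georgiou [1, (10)], which follows from the Leibniz rule, reads

$$4a|\nabla u|^2\nabla u=[\nabla u,\nabla(u^2a)]-[\nabla(u^2),\nabla(ua)]+\tfrac13[\nabla(u^3),\nabla a].\tag{1}$$

Thus $|\nabla u|^2\nabla u$ is scalable for $u\in A$. So is its polarization, which also appears in [12]:

$$Q(u,f)=|\nabla u|^2\nabla f+2\langle\nabla u,\nabla f\rangle\nabla u .$$

Multiplying by $|\nabla u|^2$ shows that $|\nabla u|^4\nabla f$ is scalable. Take $\kappa$ larger than the number of generators of $I$. A product of $\kappa$ generators has a repeated factor, so $I^\kappa\nabla f$ consists of scalable fields.

Now use

$$a[Y,X]=[Y,aX]-(Ya)X.\tag{2}$$

If $Y$ is a gradient and $X$ is scalable, then (2) shows that $[Y,X]$ is scalable. Applying (2) with $a\in I^\kappa$ and inducting on bracket length, we find that $I^\kappa\mathfrak L$ consists of scalable fields. The same identity gives $[\mathfrak L,\mathfrak M_0]\subset\mathfrak M_0$.

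The module $\mathfrak M_0$ has finitely many analytic generators, so it is closed by (B3). Each $I^j\mathfrak M/I^{j+1}\mathfrak M$ is finitely generated over the finite-dimensional algebra $A/I$, which gives finite codimension. Finally, if $X\in\mathfrak M$ vanishes near $\mathcal C$, then $X=\chi^\kappa X$ for a suitable $\chi\in I$. ∎

Since $\mathfrak M_0\subset\mathfrak L\subset\mathfrak M$, this proves (a).

Along $\mathcal C$, expand functions and fields in Taylor series of homogeneous *weights*:

$$f\sim\sum_j f_j,\quad Ef_j=jf_j,\qquad X\sim\sum_jX_j,\quad[E,X_j]=jX_j .$$

The term $X_j$ depends only on the $(j+1)$-jet of $X$ along $\mathcal C$. Since $V^H=0$ at critical orbits, $f_1=0$ for $f\in A$, and fields in $\mathfrak X$ have only weights $j\ge0$.

**Lemma 2.** *Let $\mathfrak Y\subset\mathfrak X$ be an $A$-module. Let $\mathfrak W\subset\mathfrak Y$ be a closed subspace of finite codimension that contains all elements of $\mathfrak Y$ vanishing near $\mathcal C$. Suppose both are stable under $\operatorname{ad}_E$. If $X\in\mathfrak Y$ and an integer $\lambda\ge0$ satisfy $[E,X]-\lambda X\in\mathfrak W$ and $X_\lambda=0$, then $X\in\mathfrak W$.*

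*Proof.* The map $\mathfrak Y\to\mathfrak Y/\mathfrak W$ is continuous for some $C^R$ norm, and we may take $R\ge\lambda$. The field

$$Z=\prod_{0\le j\le R,\ j\ne\lambda}(\operatorname{ad}_E-j)X$$

has no terms of weight at most $R$. Let $\chi$ be a compactly supported function on $\mathbb R$, equal to $1$ near $0$. Then $Z\equiv\chi(q/\varepsilon^2)Z$ modulo $\mathfrak W$, and the right side tends to zero in $C^R$ as $\varepsilon\to0$. Hence $Z\in\mathfrak W$. But modulo $\mathfrak W$, the field $Z$ is a nonzero multiple of $X$. ∎

**1) The Euler field can be rescaled.** Put $\mathfrak N=\{X:AX\subset\mathfrak L\}$. This is an $A$-module between $\mathfrak M_0$ and $\mathfrak L$, and (2) gives $[\mathfrak L,\mathfrak N]\subset\mathfrak N$. Near $\mathcal C$,

$$Q(q,f)-2\nabla(qf)=2(Ef-f)E.$$

Every $a\in A$ has the form $Ef-f$ near $\mathcal C$. Indeed, since $a_1=0$, we may take $f=-a_0+\int_0^1t^{-2}(a(tv)-a_0)\,dt$. By the last assertion of Lemma 1, $E\in\mathfrak N$. Therefore $[E,\mathfrak L]\subset\mathfrak N$, and Lemma 2 with $\lambda=0$ gives

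$$Y\in\mathfrak L,\ Y_0=0\quad\Longrightarrow\quad Y\in\mathfrak N.\tag{3}$$

If $f\in A$ has $f_0=f_2=0$, then (3) gives $\nabla f\in\mathfrak N$ and $f\nabla u=\nabla(fu)-u\nabla f\in\mathfrak N$ for all $u\in A$. Fields in $\mathfrak L$ preserve this class of functions. Induction using (2) now yields

$$f_0=f_2=0\quad\Longrightarrow\quad f\mathfrak L\subset\mathfrak N.\tag{4}$$

**2) Only quadratic multipliers matter.** For a critical orbit $O$, let $\chi_O\in A$ be a cutoff supported near $O$ and equal to $1$ on a smaller neighborhood. Multiplying each potential in an iterated bracket by $\chi_O$ shows, with Lemma 1, that $\chi_O\mathfrak L\subset\mathfrak L$.

Let $S_O$ be the space of invariant quadratic forms on the slice $V$, extended to elements of $A$ using $\chi_O$. The weight-zero parts along $O$ of elements of $\mathfrak L$ form a Lie algebra $\mathfrak l_O$ of linear fields on $V$. It is generated by the symmetric equivariant endomorphisms, since these are the Hessians of invariant functions. By (3), the map

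$$\beta_O:S_O\otimes\mathfrak l_O\to\mathfrak M/\mathfrak L,\qquad w\otimes Y_0\mapsto wY+\mathfrak L,$$

is well defined. By (4), the images of the $\beta_O$ span $\mathfrak M/\mathfrak L$. By (2) and (4), $\ker\beta_O$ is invariant under $\mathfrak l_O$.

For $w\in S_O$ and $Y\in\mathfrak L$, we have $[E,wY]=2wY+w[E,Y]$ near $\mathcal C$, and $w[E,Y]\in\mathfrak L$. Thus

$$\operatorname{ad}_E\text{ acts as multiplication by }2\text{ on }\mathfrak M/\mathfrak L.\tag{5}$$

By Lemma 2, every $X\in\mathfrak M$ with $X_2=0$ lies in $\mathfrak L$. If $X$ has the same 3-jet as $Y^O\in\mathfrak L$ at a point of each $O$, then by equivariance this applies to $X-\sum_O\chi_OY^O$. This proves (b).

**3) The multiplicity-free case.** Let $V',V''\subset V$ be invariant subspaces that are equal or orthogonal. Let $w',w''$ be half the squared norms of the projections onto them. The quadratic part of $\langle\nabla w',\nabla w''\rangle$ is $2w'$ in the first case and $0$ in the second. Since $Q(w',w'')\in\mathfrak L$, (4) gives

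$$\beta_O\big(w'\otimes(\nabla w'')_0\big)=0.\tag{6}$$

If $V$ is multiplicity-free, the projections onto its irreducible summands span the symmetric equivariant endomorphisms, and they commute. The tensors in (6) then span $S_O\otimes\mathfrak l_O$. This proves (c).

**4) An example.** Let the symmetry group of the square act diagonally on $(\mathbb R^2/\mathbb Z^2)^2$, with coordinates $x_1,x_2\in\mathbb R^2$ near the origin. Equivariant fields have only odd-degree Taylor terms there. Their linear terms have the form $\dot x_i=\sum_jm_{ij}x_j$ with scalar $m_{ij}$.

For a field $X=(X^1,X^2)$, put $c(X)=\operatorname{curl}_{x_1}X^1+\operatorname{curl}_{x_2}X^2$. Then $c$ vanishes on gradients, and direct differentiation gives $c([Y,X])=Yc(X)$ for linear $Y$ of the above form. The cubic term of a bracket is a sum of brackets of a linear term with a cubic term. By induction, $c$ annihilates the cubic term of every element of $\mathfrak L$.

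The field $(\langle x_1,x_2\rangle x_1,0)$, cut off near the origin, belongs to $\mathfrak M$ and has zero 2-jet on $\mathcal C$. Near the origin its value under $c$ is $-\det(x_1,x_2)\not\equiv0$. This proves (d). ∎

### A.2 Proof of Theorem 2

**1) Necessity.** Fix $r$, and consider the analytic manifold of $r$-jets at $0$ of local diffeomorphisms $\mathbb R^{\dim M}\to M$. Vector fields on $M$ lift to it, compatibly with brackets. The value of a lift determines, and is determined by, the $r$-jet of the field at the base point.

Apply (B4) to the lifts of the Lie algebra generated by gradients of polynomials in $p$. At each point this algebra has the same finite jets as $\mathfrak L$. Lifts of invariant gradients are therefore tangent to the leaves, so potential flows preserve every leaf.

If all $\psi_t$ are potential flows, each trajectory of the lifted isotopy lies in a leaf and is tangent to it by (B4). Hence every finite jet of $X_t$, at every point, is the jet of an element of $\mathfrak L$. By (B3), $X_t\in\mathfrak M$. By Theorem 1(b), $X_t\in\mathfrak L$.

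**2) Coefficients.** For sufficiency we use a Nash–Moser iteration; see [10] for the standard smoothing and interpolation inequalities. We estimate coefficient functions on $\mathbb R^N$, which avoids dividing by degenerate vector fields.

Choose generators $Y_1,\dots,Y_m$ of $\mathfrak M_0$ and a basis $Y_{m+1},\dots,Y_{m'}$ of a complement to it in $\mathfrak L$. Put

$$\mathcal B=\hat A^m\times\mathbb R^{m'-m},\qquad\rho(a)=\sum_i(a^i\circ p)Y_i,\qquad\hat\rho(a)=\sum_ia^i\hat Y_i.$$

Then $\rho:\mathcal B\to\mathfrak L$ is onto. Choose $c_{ij}\in\mathcal B$ with $\rho(c_{ij})=[Y_i,Y_j]$. Since $\mathfrak M_0$ is an ideal of $\mathfrak L$, we can take the last $m'-m$ components of $c_{ij}$ to be zero unless $i,j>m$. Then

$$\{a,b\}=\hat\rho(a)b-\hat\rho(b)a+\sum_{i,j}a^ib^jc_{ij}$$

lies in $\mathcal B$, and $\rho\{a,b\}=[\rho a,\rho b]$. We will not need the Jacobi identity for this operation.

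There is a linear map $\Gamma:\hat A\to\mathcal B$ with

$$\rho(\Gamma F)=\nabla(F\circ p),\qquad\|\Gamma F\|_r\le C_r\|F\|_{r+\kappa+2}.$$

To construct it, apply Taylor's integral formula at the finitely many points of $p(\mathcal C)$, with a partition of unity. This writes $F$ as a term in a fixed finite-dimensional space, determined by its $\kappa$-jets at those points, plus a finite sum $\sum_\nu\pi_\nu R_\nu F$. Here the $\pi_\nu$ are fixed, $\pi_\nu\circ p\in I^{\kappa+1}$, and $\|R_\nu F\|_r\le C_r\|F\|_{r+\kappa+1}$. Now apply the chain rule. The fixed fields $\nabla(\pi_\nu\circ p)$ and $(\pi_\nu\circ p)\nabla p_i$ lie in $\mathfrak M_0$, so they can be expanded in $Y_1,\dots,Y_m$.

By scalability and the definition of $\mathfrak L$, there are also fixed $u_{\ell i}\in A$ and differential operators $D_\ell:\mathcal B\to\hat A$ such that, for all $c\in\mathcal B$,

$$\rho(c)=\sum_\ell\operatorname{ad}_{\nabla u_{\ell1}}\cdots\operatorname{ad}_{\nabla u_{\ell j_\ell}}\rho(\Gamma D_\ell c).\tag{7}$$

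**3) Transport and averaging.** A *path* is a piecewise continuous map $a$ from a compact interval to $\mathcal B$. Write $|a|_r=\int\|a_t\|_r\,dt$, and let $\operatorname{Fl}(a)$ be the endpoint of the flow of $\rho(a_t)$.

Let $U_{t\to t'}$ be the solution operator of the linear transport system $\partial_tw=-\{a_t,w\}$. It preserves $\mathcal B$, because the last components solve a closed system independent of position. Under $\rho$ it becomes push-forward by the flow of $\rho(a_t)$. If $|a|_1\le1$, then

$$\|U_{t\to t'}b\|_r\le C_r\big(\|b\|_r+|a|_{r+1}\|b\|_0\big).\tag{8}$$

To see this, differentiate the system up to $r$ times and integrate along characteristics. The source terms are bounded by products $\|a\|_{j+1}\|w\|_{r-j}$ with $0\le j\le r$. By interpolation, these are at most $C_r(\|a\|_1\|w\|_r+\|a\|_{r+1}\|w\|_0)$. Apply Grönwall's inequality, first for $r=0$ and then for general $r$.

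**Lemma 3.** *Let $z$ be a path with $|z|_1\le1$, and let $e\in\mathcal B$ satisfy $\rho(e)=\int\rho(z_t)\,dt$. There is a path $b$ with $\operatorname{Fl}(b)=\operatorname{Fl}(z)$ and*

$$|b|_r\le\|e\|_r+C_r|z|_{r+1}|z|_0 .$$

*Proof.* Let $z$ be defined on $[0,T]$, and let $U^s$ be transport along $sz$. By variation of constants, the isotopy $s\mapsto\operatorname{Fl}(sz)$ has velocity $\rho\big(\int U^s_{t\to T}z_t\,dt\big)$. Moreover,

$$U^s_{t\to T}z_t=z_t-s\int_t^TU^s_{\tau\to T}\{z_\tau,z_t\}\,d\tau .$$

We may therefore take

$$b_s=e-s\iint_{t<\tau}U^s_{\tau\to T}\{z_\tau,z_t\}\,d\tau\,dt,\qquad 0\le s\le1.$$

The estimate follows from (8) and $\|\{a,b\}\|_r\le C_r(\|a\|_{r+1}\|b\|_0+\|a\|_0\|b\|_{r+1})$. ∎

**4) One step.** Let $S_\theta$, $\theta\ge1$, be the usual convolution smoothing operators. They fix constants and satisfy

$$\|S_\theta f\|_{r+j}\le C_{r,j}\theta^j\|f\|_r,\qquad\|f-S_\theta f\|_0\le C_r\theta^{-r}\|f\|_r .$$

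**Lemma 4.** *There is an integer $L\ge1$ with the following property, where $\mu=2L+1$. If $\theta$ is large enough and $|a|_0\le\theta^{-\mu}$, then $\operatorname{Fl}(a)=P\circ\operatorname{Fl}(a')$ for a path $a'$ satisfying, for all $r$,*

$$|a'|_0\le C\theta^{-1}|a|_0+C_r\theta^{-r}|a|_r,\qquad|a'|_r\le C_r|a|_r .$$

*Here $P$ is a product of a fixed number of time-one maps of static invariant potentials, whose $C^r$ norms are at most $C_r(\theta^{-1}+\theta^L|a|_r)$. The constants do not depend on $a$ or $\theta$.*

*Proof.* Put $c=\int S_\theta a_t\,dt$, and let $\delta>0$ be small. For each $u=\hat u\circ p$ occurring in (7), let $U_u$ be unit-time transport along the constant path $\delta\Gamma\hat u$. By (8), the operator $\Delta_u=\delta^{-1}(1-U_u)$ satisfies

$$\|\Delta_ub\|_r\le C_r\|b\|_{r+1},\qquad\|\Delta_ub-\{\Gamma\hat u,b\}\|_r\le C_r\delta\|b\|_{r+2}.$$

Replace each bracket in (7) by the corresponding $\Delta_u$, and expand the products. This gives

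$$\rho(c)=\sum_\nu\rho(b_\nu)+\rho(e),$$

where each $b_\nu$ is $\pm\delta^{-j_\ell}\Gamma D_\ell c$ transported by some of the $U_u$. With $J=\max_\ell j_\ell$ and a fixed $d\ge1$, a telescoping sum and (8) give

$$\|e\|_r\le C_r\delta\|c\|_{r+d},\qquad\|b_\nu\|_{r+1}+\delta^{-J}\|D_\ell c\|_r\le C_r\delta^{-J}\|c\|_{r+d}.$$

The time-one map $e^{\rho(b_\nu)}$ is the conjugate of the time-one map of $\pm\delta^{-j_\ell}\nabla((D_\ell c)\circ p)$ by a product of maps $e^{\delta\nabla u}$. Set

$$\delta=\theta^{-d-1},\qquad L=J(d+1)+d,\qquad P=e^{\rho(b_1)}\circ e^{\rho(b_2)}\circ\cdots.$$

Then $P$ has the stated form and bounds, and $\|e\|_r\le C_r\theta^{-1}|a|_r$.

Let $z$ be the path $S_\theta a$ followed by the constant paths $-b_1,-b_2,\dots$, each run for unit time. Then

$$\operatorname{Fl}(z)=P^{-1}\circ\operatorname{Fl}(S_\theta a),\qquad\int\rho(z_t)\,dt=\rho(e),\qquad|z|_{r+1}\le C_r\theta^L|a|_r.$$

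In particular $|z|_1\le1$ for large $\theta$. Lemma 3 replaces $z$ by a path $b$ with

$$|b|_r\le C_r\big(\theta^{-1}+\theta^{2L}|a|_0\big)|a|_r\le C_r\theta^{-1}|a|_r.$$

Finally, $\operatorname{Fl}(a)=\operatorname{Fl}(S_\theta a)\circ\operatorname{Fl}(a'')$, where $a''_t$ is $a_t-S_\theta a_t$ transported back to the initial time along $S_\theta a$. By (8),

$$|a''|_0\le C_r\theta^{-r}|a|_r,\qquad|a''|_r\le C_r(1+\theta|a|_0)|a|_r.$$

Take $a'$ to be $a''$ followed by $b$. ∎

**5) Iteration.** Put $\theta_{n+1}=\theta_n^{1+1/(2\mu)}$, and suppose that $|a_0|_{\mu+2}\le\theta_0^{-\mu}$. Apply Lemma 4 to $(a_n,\theta_n)$ to obtain $P_n$ and $a_{n+1}$. If $\theta_0$ is a sufficiently large constant, induction gives $|a_n|_r\le C_r^n|a_0|_r$ and

$$|a_{n+1}|_0\le C\theta_n^{-\mu-1}+C^{n+1}\theta_n^{-\mu-2}\le\theta_{n+1}^{-\mu}.$$

So the iteration continues indefinitely. Interpolation between orders $0$ and $2r$ gives $|a_n|_r\le C_r^{n+1}\theta_n^{-\mu/2}$, with constants now depending on $a_0$. The potentials in $P_n$ therefore have $C^r$ norms at most $C_r^{n+1}\theta_n^{-1/2}$.

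Run these potentials consecutively during $[2^{-n-1},2^{-n}]$, each multiplied by a bump function of time with integral one. Taking $j$ time derivatives costs a factor $O(2^{n(j+1)})$, whereas $\theta_n$ grows doubly exponentially. The resulting potential is therefore smooth on $[0,1]\times M$ and flat at $t=0$. Its flow $\phi_t$ satisfies

$$\operatorname{Fl}(a_0)=P_0\circ\cdots\circ P_{n-1}\circ\operatorname{Fl}(a_n)=\phi_1\circ\phi_{2^{-n}}^{-1}\circ\operatorname{Fl}(a_n).$$

Letting $n\to\infty$ gives $\operatorname{Fl}(a_0)=\phi_1$.

Since $\mathfrak L$ is closed, (B5) lifts any continuous curve in $\mathfrak L$ to a path in $\mathcal B$. Cut its time interval into finitely many pieces, each with $|\cdot|_{\mu+2}\le\theta_0^{-\mu}$. Each piece gives a potential flow, and so does their composition. ∎

### A.3 Proof of Theorem 3

For a representation $(H,V)$, let $\mathfrak L(V)$ be the Lie algebra generated by Euclidean gradients of invariant polynomials. Let $\mathfrak V(V)$ be the space of equivariant polynomial fields that annihilate all invariants. Both spaces are graded.

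**Lemma 5.** *Suppose that, for every slice representation, the module of equivariant polynomial fields is generated by elements of $\mathfrak L(V)+\mathfrak V(V)$. Then $\mathfrak X=\mathfrak M+\mathfrak V$.*

*Proof.* By invariant partitions of unity, it suffices to work near one orbit. Choose an $H$-invariant complement to $\mathfrak h$ in $\mathfrak g$. Projecting along the orbit directions it generates associates to $X\in\mathfrak X$ an $H$-equivariant field $\sigma X$ on the slice, which acts on invariants as $X$ does.

The map $\sigma$ is onto on germs, and $X$ is vertical if and only if $\sigma X$ is. Thus $\sigma$ preserves brackets modulo vertical fields. Also, $\sigma\nabla f$ is the gradient of $f|_V$ for a metric that equals the Euclidean metric at $0$.

Choose finitely many homogeneous generators $P_i\in\mathfrak L(V)+\mathfrak V(V)$. By the preceding remarks, there are $Z_i\in\mathfrak L+\mathfrak V$ such that $\sigma Z_i$ equals $P_i$ plus terms of higher degree. By (B1),

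$$\sigma Z_i-P_i=\sum_jr_{ij}P_j$$

with smooth invariant $r_{ij}$. We may delete from $r_{ij}$ all Taylor terms of degree at most $\deg P_i-\deg P_j$, since their total contribution is zero. The matrix $1+r(0)$ is then unipotent. So the $\sigma Z_i$ generate all equivariant fields near $0$. ∎

Now consider conjugation on a compact simply connected group. The centralizer $H$ of any element is connected, and the slice representation is its adjoint representation. By (B6) and Lemma 5, $\mathfrak X=\mathfrak M+\mathfrak V$.

At a critical orbit, $\mathfrak h$ has zero center. Its simple ideals are pairwise inequivalent irreducible representations, so Theorem 1(c) gives $\mathfrak M=\mathfrak L$.

At a regular element of a maximal torus, an equivariant field is fixed by that torus. It is therefore tangent to the torus and normal to the orbit. If it is also vertical, it vanishes there. Regular elements are dense, so $\mathfrak V=0$. Hence $\mathfrak L=\mathfrak X$, and Theorem 2 applies. ∎

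### A.4 Proof of Theorem 4

If $k=0$, the action is transitive and there is nothing to prove. Assume $k\ge1$.

After a gauge transformation, the links of a spanning tree equal $1$. The stabilizer $H$ is then the centralizer in $K$ of the other $k$ links. The tangent space is $\mathfrak k^{\mathsf E}$ and the tangent space to the orbit is $\mathfrak k^{\mathsf S}/\mathfrak h$. Therefore

$$V\cong\mathfrak h\oplus\mathfrak k^{\,k-1}.\tag{9}$$

For the positive cases it suffices to prove $\mathfrak X=\mathfrak L+\mathfrak V$. Indeed, (B5) then splits any time-dependent equivariant field as $Y_t+Z_t$, with continuous curves $Y_t\in\mathfrak L$ and $Z_t\in\mathfrak V$. Its flow is the flow of $Y_t$ composed with a flow of vertical fields. The former is a potential flow by Theorem 2, and the latter preserves each orbit.

If $k=1$, the slice representations are those of Theorem 3. That proof gives $\mathfrak X=\mathfrak M+\mathfrak V=\mathfrak L+\mathfrak V$. From now on let $k\ge2$.

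**1) For $SU(2)$, we have $\mathfrak X=\mathfrak M+\mathfrak V$.** We check the hypothesis of Lemma 5 for the three possible stabilizers.

If $H=\{\pm1\}$, it acts trivially. Constant fields generate, and they are gradients.

If $H=U(1)$, then $V=\mathbb R^k\oplus\mathbb C^{k-1}$, with $H$ acting by scalars on the second summand. The module is generated by constant fields on $\mathbb R^k$ and complex-linear fields on $\mathbb C^{k-1}$. Hermitian matrices give gradients, their commutators span $\mathfrak{su}(k-1)$, and multiplication by $i$ is vertical.

If $H=SU(2)$, then $V=(\mathbb R^3)^k$, with coordinates $x_1,\dots,x_k$. By the first fundamental theorem for $SO(3)$ [22], the module is generated by

$$e_{ij}=x_i\cdot\partial_j,\qquad c_{ij}^l=(x_i\times x_j)\cdot\partial_l .$$

Symmetric matrices generate $\mathfrak{gl}_k$, so $e_{ij}\in\mathfrak L(V)$. For distinct $i,j,l$,

$$\nabla\det(x_i,x_j,x_l)=c_{ij}^l+c_{jl}^i+c_{li}^j.$$

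The three terms have different joint eigenvalues under the operators $\operatorname{ad}e_{aa}$, so each lies in $\mathfrak L(V)$. So does $[e_{li},c_{ij}^l]=c_{lj}^l-c_{ij}^i$. Thus, for fixed $j$, the fields $c_{lj}^l$ with $l\ne j$ are all congruent modulo $\mathfrak L(V)$. Their sum is an infinitesimal rotation about $x_j$, which is vertical. Hence each lies in $\mathfrak L(V)+\mathfrak V(V)$.

**2) For $SU(2)$, the cubic defect is vertical.** Put $\mathfrak W=\mathfrak L+\mathfrak V$. By Step 1 it has finite codimension in $\mathfrak X$ and contains all equivariant fields vanishing near $\mathcal C$. As the range of a continuous linear map from a Fréchet space with finite-dimensional cokernel, it is closed. By (5) and Lemma 2, it contains every $X\in\mathfrak X$ with $X_2=0$.

Let $\lambda$ be a linear functional on $\mathfrak X/\mathfrak W$. We show that it vanishes on the image of each $\beta_O$, which forces $\lambda=0$. Critical orbits have $H=SU(2)$ and $\mathfrak l_O=\mathfrak{gl}_k$. For $\xi,\zeta,\eta\in\mathbb R^k$, write $x_\xi=\sum_i\xi_ix_i$ and $\partial_\eta=\sum_i\eta_i\partial_i$, and set

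$$\Lambda(\xi,\zeta,\eta)=\lambda\beta_O\big(|x_\xi|^2\otimes x_\zeta\cdot\partial_\eta\big).$$

This is quadratic in $\xi$ and linear in each of $\zeta$ and $\eta$.

By (6), $\ker\beta_O$ contains $|x_1|^2\otimes e_{11}$ and $|x_1|^2\otimes e_{22}$. It is invariant under $GL_k^+$, which acts by $(\xi,\zeta,\eta)\mapsto(g\xi,g\zeta,g^{-\top}\eta)$. Taking the orbits of these two tensors, and using homogeneity and continuity, we get

$$\Lambda(\xi,\xi,\eta)=0,\qquad\Lambda(\xi,\zeta,\eta)=0\ \text{ whenever }\ \xi\cdot\eta=0.$$

The second condition gives $\Lambda=(\xi\cdot\eta)\,\omega(\xi,\zeta)$ with $\omega$ bilinear. The first makes $\omega$ antisymmetric. Polarizing in $\xi$,

$$\lambda\beta_O\big(\langle x_a,x_d\rangle\otimes e_{bd}\big)=\tfrac12(\omega_{ab}+\delta_{ad}\,\omega_{db}).$$

Consequently the tensor

$$Z_{ab}=\sum_d\big(\langle x_a,x_d\rangle\otimes e_{bd}-\langle x_b,x_d\rangle\otimes e_{ad}\big)$$

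satisfies $\lambda\beta_O(Z_{ab})=(k+1)\omega_{ab}$.

Viewed as a cubic field, $Z_{ab}$ applies the same infinitesimal rotation to every $x_d$, so it is vertical. A representative of $\beta_O(Z_{ab})$ thus has the same weight-two term as an element of $\mathfrak V$, and hence lies in $\mathfrak W$. Therefore $\omega=0$, and $\mathfrak X=\mathfrak L+\mathfrak V$.

**3) In higher rank, potential flows conserve a phase.** Suppose $K\not\cong SU(2)$, and let $T$ be a maximal torus. Since $K$ is simple of rank at least two, it has three distinct roots with $\alpha_1+\alpha_2+\alpha_3=0$, no two of which are opposite.

The fixed set of the constant gauge transformations in $T$ is $\Sigma=T^{\mathsf E}$. Any diffeomorphism $\psi$ commuting with $T$ preserves $\Sigma$. In the left trivialization, its complexified derivative at $x\in\Sigma$ preserves each weight space $\mathfrak k_\alpha^{\mathsf E}$. Call the restriction $J_\alpha$, and define

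$$\Theta_\psi(x)=\prod_{i=1}^3\frac{\det J_{\alpha_i}}{|\det J_{\alpha_i}|}.$$

Then $\Theta_{\psi\circ\psi'}(x)=\Theta_\psi(\psi'x)\,\Theta_{\psi'}(x)$, and $\Theta_\psi$ is continuous in $\psi$ for the $C^1$ topology.

Along a trajectory of $\nabla\Phi_t$ in $\Sigma$, the derivative $J$ of the flow satisfies $\frac{D}{dt}J=(\operatorname{Hess}\Phi_t)J$. In the left trivialization, $\frac D{dt}=\frac d{dt}+\frac12\operatorname{ad}\xi$, where $\xi\in\mathfrak t^{\mathsf E}$ is the velocity. Hence

$$\frac d{dt}\log\det J_\alpha=\operatorname{tr}\big(\operatorname{Hess}\Phi_t|_{\mathfrak k_\alpha^{\mathsf E}}\big)-\frac12\sum_{e\in\mathsf E}\alpha(\xi_e).$$

The first term is real, because the complexified Hessian is Hermitian. The second sums to zero over our three roots. Thus $\Theta\equiv1$ for every potential flow.

**4) Orbit-preserving flows conserve the same phase.** Let $\gamma$ be an equivariant flow that preserves each orbit. Let $\operatorname{hol}:\Sigma\to T^k$ record the holonomies around the fundamental cycles of a spanning tree. Its fibers are the $T^{\mathsf S}$-orbits.

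Simultaneously conjugate tuples in $T$ are conjugate under the Weyl group. So $\operatorname{hol}(\gamma x)=w(x)\operatorname{hol}(x)$ for some Weyl element $w(x)$. The set of $x$ whose holonomy has trivial Weyl stabilizer is the complement of finitely many submanifolds of codimension at least $k\ge2$. It is connected and dense, and $w(x)$ is locally constant on it. Thus a single $w$ works on all of $\Sigma$.

Since $\gamma|_\Sigma$ is homotopic to the identity, $w$ acts trivially on $H_1(T^k;\mathbb R)$. Hence $w=1$. So for each $x\in\Sigma$ there is $g\in T^{\mathsf S}$ with $\gamma(x)=gx$.

In the left trivialization, $g$ acts on the edge $e$ by $\operatorname{Ad}g_{t(e)}$. The root relation gives $\Theta_g=1$.

Now take $x$ whose holonomies generate a dense subgroup of $T$. Such points are dense in $\Sigma$ and have stabilizer $T$. The map $g^{-1}\gamma$ fixes $x$. On the tangent space $\mathfrak g/\mathfrak t$ to the orbit, its derivative is $\operatorname{Ad}g^{-1}$. The product of the three corresponding determinants is again $1$.

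On the quotient $V$, the derivative induces a $T$-equivariant linear map $B$. Since $g^{-1}\gamma$ preserves all invariant functions, comparing leading Taylor terms shows that $B$ preserves all $T$-invariant polynomials on $V$. These include every product of three linear forms on the weight spaces $V_{\alpha_1},V_{\alpha_2},V_{\alpha_3}$. Therefore

$$B_{\alpha_1}\otimes B_{\alpha_2}\otimes B_{\alpha_3}=1,$$

and the $B_{\alpha_i}$ are scalars with product $1$. By (9), all three spaces have dimension $k-1$, so the product of their determinants is $1$. Thus $\Theta_\gamma(x)=1$, and by continuity $\Theta_\gamma\equiv1$.

If an equivariant flow $\psi$ agrees up to gauge with a potential flow $\phi$, then $\phi^{-1}\psi$ preserves each orbit. Steps 3 and 4 give $\Theta_\psi\equiv1$.

**5) A flow with nontrivial phase.** Take $x\in\Sigma$ with stabilizer $T$. On its slice, consider the real linear field whose complexification is $\pm i$ on $V_{\pm\alpha_1}$ and zero on all other weight spaces. It is $T$-equivariant, so after a cutoff it extends to an element of $\mathfrak X$.

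Its flow $\psi_t$ fixes the orbit of $x$ pointwise and satisfies

$$\Theta_{\psi_t}(x)=e^{i(k-1)t}.$$

At $t=\pi/(k-1)$ this equals $-1$. By continuity of $\Theta$, this equivariant flow is not a $C^1$ limit of equivariant flows that agree up to gauge with potential flows. ∎
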